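# One Directional Derivative Simplifies the Analysis of Reward-Augmented DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-augmented Direct Preference Optimization (DPO) trains a language model on preference pairs relabeled with target scores. Zhang et al. (2025) proved that, with a supervised regularizer and partial data coverage, its suboptimality is of order $N^{-1/2}$. Their proof rests on a minimax theorem, a Hellinger-distance concentration bound, and further inequalities that convert that distance into a reward error. We give a short, self-contained proof that needs none of these. We differentiate the training objective once, toward the true reward. The resulting derivative of the DPO loss is at most a log-likelihood ratio minus a quadratic term, so Markov's inequality controls it. This recovers the theorem with its original hyperparameters and constants. The same proof allows the two relabeled copies of a pair to be dependent. After retuning one hyperparameter, it also lowers the dependence on the reward range $B$ from $e^{2B}$ to $e^{B/2}$.

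## 1 Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023) fit a language model to pairwise preferences without training a separate reward model. Zhang et al. (2025) extend DPO by attaching a target score, or goal, to each comparison and asking for the best goal at inference time. Their main theorem concerns this method with a supervised fine-tuning (SFT) regularizer. It says that the learned policy competes with an optimal policy whenever the data cover that policy and the SFT baseline.

The existing proof, adapted from Liu et al. (2024), is indirect. It turns training into a game between a policy and a reward, exchanges the order of play, and then analyzes the likelihood through two distances between distributions. Its main steps are imported as lemmas.

We work with the training objective itself. At a minimizer, moving toward the true reward cannot lower the objective. This bounds the reward error of the learned policy by a directional derivative of the DPO loss. A second-order Taylor expansion of $\log\sigma$ then bounds the exponential moment of that derivative. The only other tools are the nonnegativity of KL divergence, Markov's inequality and a union bound. The whole proof is in Appendices A.4 and A.5 and invokes no result from earlier papers.

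## 2 Background

Let $x$, $y$ and $g$ denote a prompt, a response from a discrete set, and a goal. A policy is a conditional distribution $\pi(y\mid x,g)$. We fix a reference policy $\pi_{\rm ref}$ and consider policies supported within its support. Write $\sigma(t)=1/(1+e^{-t})$.

**Reward-Augmented Data.** Each of $N_0$ preference pairs $(x,y_w,y_l)$ produces a *couple* of tuples, $(x,y_w,y_l,g_w)$ and $(x,y_l,y_w,g_l)$. The goals are drawn as $g_w\sim p_{\mathcal G}(\cdot\mid x,y_w)$ and $g_l\sim p_{\mathcal G}(\cdot\mid x,y_l)$. This gives $N=2N_0$ tuples $\xi_1,\dots,\xi_N$, each listing its winner first. The *margin* of a reward function $R$ on a tuple $\xi=(x,y,y',g)$ is
$$u_R(\xi)=R(x,y,g)-R(x,y',g).$$

**Performance Metric.** Policies are evaluated on prompts from a distribution $d_0$ at a fixed goal $g^\star$. We abbreviate
$$\mathbb E_\pi[f]=\mathbb E_{x\sim d_0,\,y\sim\pi(\cdot\mid x,g^\star)}[f(x,y,g^\star)],\qquad \mathrm{KL}(\pi\|\pi')=\mathbb E_\pi\Big[\log\frac{\pi}{\pi'}\Big].$$
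With $R^\star$ the true reward, the value of $\pi$ is $J(\pi)=\mathbb E_\pi[R^\star]$.

**DPO with an SFT Regularizer.** As in Zhang et al. (2025), policies are parameterized by a reward class $\mathcal R$ through
$$\pi_R(y\mid x,g)=\frac{\pi_{\rm ref}(y\mid x,g)\,e^{R(x,y,g)/\beta}}{Z_R(x,g)},\tag{1}$$
where $Z_R$ normalizes. The normalizer cancels within a comparison, so the DPO loss of $\pi_R$ equals
$$\mathcal L(R)=-\frac1N\sum_{i=1}^N\log\sigma\big(u_R(\xi_i)\big).$$
Given $\eta,\beta>0$ and a baseline policy $\pi_{\rm sft}$, their Algorithm 1 returns $\widehat\pi=\pi_{\widehat R}$, where
$$\widehat R\in\operatorname*{argmin}_{R\in\mathcal R}F(R),\qquad F(R)=-\eta\beta\,\mathbb E_{\pi_{\rm sft}}[\log\pi_R]+\mathcal L(R).\tag{2}$$
We take the SFT loss to be finite, since otherwise (2) is vacuous.

## 3 A Directional Derivative Shortens the Existing Analysis

### 3.1 Limitations of the Minimax Argument

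**Duality Proves More Than Is Needed.** The existing argument shows that $\widehat\pi$ solves a maximin problem over all policies and all rewards. The final bound only compares $\widehat R$ with the single reward $R^\star$.

**Curvature Is Discarded and Then Rebuilt.** That argument leads to the loss difference $\mathcal L(R^\star)-\mathcal L(R)$, from which a negative quadratic term must be extracted. It does so by passing from the likelihood to the Hellinger distance, then to total variation, and then to margins.

**Relabeled Tuples Are Dependent.** The imported concentration lemma was proved for independent tuples. The two tuples in a couple share their prompt and both responses.

### 3.2 The Derivative Retains the Curvature

The derivative of $\mathcal L$ at $R$ in the direction $R^\star-R$ is
$$S(R)=\frac1N\sum_{i=1}^N z_R(\xi_i),\qquad z_R=\sigma(-u_R)\,(u_R-u_{R^\star}).\tag{3}$$
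By convexity, $S(R)\le\mathcal L(R^\star)-\mathcal L(R)$. The slack in this inequality is already quadratic in the margin error, so we keep it and bound $S(R)$ directly. The only fact then needed about the labels is that a likelihood ratio has mean one. Dependence within a couple is handled by the inequality $e^{(s+t)/2}\le(e^s+e^t)/2$.

## 4 Method

Our proof splits the suboptimality into three terms:

- the loss under the learned reward $\widehat R$, which the form (1) controls;
- the reward error along the optimal policy, which coverage controls;
- the reward error along $\widehat\pi$, which first-order optimality bounds by $S(\widehat R)/\eta$.

One concentration lemma shows that the third term absorbs the second. The outcome is the main theorem of Zhang et al. (2025), stated formally as Theorem A.5.

**Theorem 4.1 (Informal version).** *Suppose that $\mathcal R$ is convex, has range $[-B/2,B/2]$, and contains the reward that generates the preferences. Let $C$ be the coverage coefficient of the optimal policy $\pi^\star$. Let $\iota^2=\log(\mathcal N/\delta)$, where $\mathcal N$ is a covering number of $\mathcal R$. With the hyperparameters of Zhang et al. (2025), with probability at least $1-\delta$,*
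$$J(\pi^\star)-J(\widehat\pi)\le\frac1{\sqrt N}\Big\{\frac{\sqrt6}{4}(1+e^B)^2(C^2+1)\,\iota+\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\Big\}.$$

The original proof applies for $\delta<1/e$, the range of its concentration lemma. Ours covers every $\delta\in(0,1)$ when $\mathcal N\ge2$, and every $\delta\le e^{-1/3}$ when $\mathcal N=1$. Appendix A.6 shows that some restriction is necessary in the latter, degenerate case.

## 5 Related Work

**Regularized Preference Optimization.** The theorem and its original proof are goal-conditioned versions of those of Liu et al. (2024). Cen et al. (2024) study a closely related objective, show that its solution forms a saddle point, and obtain a guarantee for linear rewards. Zeng et al. (2023) derive such a saddle point from a first-order condition in inverse reinforcement learning. Our first step uses the same idea, and we claim no novelty for it. A saddle-point lemma can replace the minimax theorem, but it still leads to a loss difference and leaves the concentration argument to be done. We never form the game, and we bound the derivative itself. Huang et al. (2025) show that DPO with an SFT term can fail without convexity, so a geometric assumption cannot simply be dropped. Their method and that of Barla et al. (2026) obtain coverage guarantees by changing the algorithm, whereas we leave it unchanged.

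**Offset and Likelihood-Ratio Arguments.** Keeping the quadratic term that accompanies a first-order condition is the idea behind offset complexities (Liang et al., 2015; Vijaykumar, 2021; Kanade et al., 2022). Applying Markov's inequality to likelihood ratios over a finite cover is classical in density estimation (see, e.g., Zhang, 2006). Our contribution is to combine these ideas through the scalar inequality of Lemma A.6. No symmetrization, contraction or Hellinger distance is then needed.

## 6 Conclusion

The guarantee for reward-augmented DPO follows from one derivative of the training objective and one exponential moment bound. This argument keeps the original constants, covers the dependence created by relabeling, and improves the dependence on the reward range. It retains the Bradley–Terry, realizability and coverage hypotheses of the original theorem.

## A Theory

### A.1 Concepts

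We use the notation of Section 2, the statistic $S$ from (3), and the following quantities.

- The *pooled law* $\mu$ is the distribution of $\xi_i$ for a uniformly random index $i$.
- The *margin error* of $R$ is $\Delta_R=\big(\mathbb E_\mu[(u_R-u_{R^\star})^2]\big)^{1/2}$.
- $\mathcal N$ is the covering number of $\mathcal R$ in the supremum norm at radius $\varepsilon=\big(6(1+e^B)N\big)^{-1}$, and $\iota=\sqrt{\log(\mathcal N/\delta)}$.
- The *curvature constant* is $K=2/\sigma'(B)+4B^2=4(1+\cosh B+B^2)$. Since $\cosh B\le e^B$ and $1+2B^2\le e^{2B}$,
$$8\le K\le2(1+e^B)^2.\tag{4}$$

### A.2 Assumptions for Theoretical Analysis

**Assumption A.1 (True reward model).** $R^\star\in\mathcal R$, and every member of $\mathcal R$ takes values in $[-B/2,B/2]$.

**Assumption A.2 (Regularity).** $\mathcal R$ is convex.

Zhang et al. (2025) also take $\mathcal R$ to be compact, which ensures that (2) has a solution. Our result applies to any solution. We do not need their conditions on the prompt and goal spaces.

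**Assumption A.3 (Partial coverage).** There is a finite $C$ such that, for all $R\in\mathcal R$,
$$\mathbb E_{\pi^\star}[R^\star-R]-\mathbb E_{\pi_{\rm sft}}[R^\star-R]\le C\,\Delta_R.$$

Their coefficient $C_{\mu_{\bar{\mathcal D}}}(\mathcal R;\pi^\star,\pi_{\rm sft})$ is such a constant. We read its denominator as $\Delta_R$, as their proof does; the printed definition omits two stars. The comparator $\pi^\star$ may be any policy satisfying this condition, including the optimum of $J$ with or without KL regularization.

**Assumption A.4 (Preference model).** The $N_0$ couples are independent and identically distributed, with arbitrary dependence inside a couple. The law $\mu$ is a Bradley–Terry law for $R^\star$. That is, it can be generated by drawing $(x,y_1,y_0,g)$ from some distribution and listing $y_1$ as the winner with probability $\sigma\big(R^\star(x,y_1,g)-R^\star(x,y_0,g)\big)$, and $y_0$ otherwise.

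This includes the model used in the original proof, in which all $N$ tuples are independent Bradley–Terry samples.

### A.3 Theoretical Results

**Theorem A.5 (Suboptimality of reward-augmented DPO).** *Let Assumptions A.1–A.4 hold, with $\mathcal N<\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\eta,\beta>0$, every solution of (2) satisfies*
$$J(\pi^\star)-J(\widehat\pi)\le\frac{\eta KC^2}{4}+\frac{2\iota^2+1/3}{\eta N}+\beta\,\mathrm{KL}(\pi^\star\|\pi_{\rm ref}).\tag{5}$$
*Suppose further that $\iota^2\ge1/3$, which holds if $\delta\le e^{-1/3}$ or $\mathcal N\ge2$, and set $\beta=1/\sqrt N$. Then the following hold on the same event.*

*(a) For the original choice $\eta=(1+e^B)^{-2}\,\iota\sqrt{24/N}$,*
$$J(\pi^\star)-J(\widehat\pi)\le\frac1{\sqrt N}\Big\{\frac{\sqrt6}{4}(1+e^B)^2(C^2+1)\,\iota+\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\Big\}.$$

*(b) For $\eta=\iota\sqrt{12/(KN)}$, the same bound holds with $\frac{\sqrt6}{4}(1+e^B)^2$ replaced by $\frac12\sqrt{3K}=O(e^{B/2})$.*

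Part (a) is the theorem of Zhang et al. (2025, Appendix A.4).

### A.4 Proof of Theorem A.5

Put $D=R^\star-\widehat R$. We may assume that $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})<\infty$.

**Differentiate toward the true reward.** By convexity, $R_t=\widehat R+tD$ lies in $\mathcal R$ for $t\in[0,1]$. From (1),
$$\frac{d}{dt}\Big|_{t=0}\beta\log\pi_{R_t}(y\mid x,g)=D(x,y,g)-\mathbb E_{y'\sim\widehat\pi(\cdot\mid x,g)}[D(x,y',g)].$$
The same formula holds at every $t$ with $\pi_{R_t}$ in place of $\widehat\pi$. The derivative is thus bounded by $2B$, and we may differentiate under the expectation in (2). Since $(\log\sigma)'(u)=\sigma(-u)$ and $\widehat R$ minimizes $F$,
$$0\le\frac{d}{dt}\Big|_{t=0}F(R_t)=-\eta\big(\mathbb E_{\pi_{\rm sft}}[D]-\mathbb E_{\widehat\pi}[D]\big)+S(\widehat R).\tag{6}$$

**Decompose the suboptimality.** Substituting $R^\star=\widehat R+D$ gives
$$J(\pi^\star)-J(\widehat\pi)=\underbrace{\mathbb E_{\pi^\star}[\widehat R]-\mathbb E_{\widehat\pi}[\widehat R]}_{\rm (A)}+\underbrace{\mathbb E_{\pi^\star}[D]-\mathbb E_{\pi_{\rm sft}}[D]}_{\rm (B)}+\underbrace{\mathbb E_{\pi_{\rm sft}}[D]-\mathbb E_{\widehat\pi}[D]}_{\rm (C)}.$$
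By (1), $\widehat R$ and $\beta\log(\widehat\pi/\pi_{\rm ref})$ differ by a function of $(x,g)$ alone. Hence
$${\rm (A)}=\beta\big[\mathrm{KL}(\pi^\star\|\pi_{\rm ref})-\mathrm{KL}(\pi^\star\|\widehat\pi)-\mathrm{KL}(\widehat\pi\|\pi_{\rm ref})\big]\le\beta\,\mathrm{KL}(\pi^\star\|\pi_{\rm ref}).$$
Assumption A.3 gives ${\rm (B)}\le C\Delta_{\widehat R}$, and (6) gives ${\rm (C)}\le S(\widehat R)/\eta$. On the event of Lemma A.7 below, therefore,
$${\rm (B)}+{\rm (C)}\le C\Delta_{\widehat R}-\frac{\Delta_{\widehat R}^2}{\eta K}+\frac{2\iota^2+1/3}{\eta N}\le\frac{\eta KC^2}{4}+\frac{2\iota^2+1/3}{\eta N},$$
where the last step maximizes the quadratic in $\Delta_{\widehat R}$. This proves (5).

**Substitute the hyperparameters.** If $\iota^2\ge1/3$, then $2\iota^2+1/3\le3\iota^2$. For the $\eta$ in (a), the bound (4) gives
$$\frac{\eta K}{4}\le\frac{\sqrt6\,\iota}{\sqrt N}\le\frac{\sqrt6}{4}(1+e^B)^2\frac{\iota}{\sqrt N},\qquad\text{and}\qquad\frac{3\iota^2}{\eta N}=\frac{\sqrt6}{4}(1+e^B)^2\frac{\iota}{\sqrt N}.$$
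For the $\eta$ in (b), both $\eta K/4$ and $3\iota^2/(\eta N)$ equal $\frac12\sqrt{3K}\,\iota/\sqrt N$. $\qquad\blacksquare$

### A.5 Technical Lemmas

**Lemma A.6 (Tangent inequality).** *For all $a,b\in[-B,B]$,*
$$\sigma(a)\,e^{\sigma(-b)(b-a)}\le\sigma(b)\Big(1-\frac{(b-a)^2}{K}\Big).$$

*Proof.* Let $m=\sigma'(B)$ and $d=b-a$. On $[-B,B]$ we have $(\log\sigma)''=-\sigma'\le-m$. Taylor's theorem at $b$ therefore gives
$$\log\sigma(a)\le\log\sigma(b)-\sigma(-b)\,d-md^2/2.$$
Exponentiate, and use $d^2\le4B^2$ to get
$$e^{-md^2/2}\le\frac1{1+md^2/2}=1-\frac{d^2}{2/m+d^2}\le1-\frac{d^2}{K}.\qquad\blacksquare$$

**Lemma A.7 (Uniform bound on the derivative).** *Under Assumptions A.1 and A.4, with probability at least $1-\delta$, every $R\in\mathcal R$ satisfies*
$$W(R):=S(R)+\frac{\Delta_R^2}{K}\le\frac{2\iota^2+1/3}{N}.$$

*Proof.* First fix any function $R$ with values in $[-B/2,B/2]$. Draw a tuple from $\mu$ as in Assumption A.4 and condition on $(x,y_1,y_0,g)$. Let $a$ and $b$ be the margins of $y_1$ over $y_0$ under $R^\star$ and $R$. Applying Lemma A.6 to $(a,b)$ and to $(-a,-b)$, the conditional mean of $e^{z_R}$ is
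$$\sigma(a)\,e^{\sigma(-b)(b-a)}+\sigma(-a)\,e^{\sigma(b)(a-b)}\le\big(\sigma(b)+\sigma(-b)\big)\Big(1-\frac{(b-a)^2}{K}\Big)=1-\frac{(b-a)^2}{K}.$$
Whichever response wins, $(u_R-u_{R^\star})^2=(b-a)^2$. Hence $\mathbb E_\mu[e^{z_R}]\le1-\Delta_R^2/K$. For a couple $(\xi,\xi')$, convexity of the exponential gives
$$\mathbb E\big[e^{(z_R(\xi)+z_R(\xi'))/2}\big]\le\tfrac12\mathbb E\big[e^{z_R(\xi)}+e^{z_R(\xi')}\big]=\mathbb E_\mu[e^{z_R}]\le e^{-\Delta_R^2/K}.$$
Multiplying over the $N_0=N/2$ independent couples yields $\mathbb E[e^{N_0W(R)}]\le1$. By Markov's inequality,
$$\mathbb P\big(W(R)>2\iota^2/N\big)\le e^{-\iota^2}=\delta/\mathcal N.$$

Now take an $\varepsilon$-cover of $\mathcal R$ with $\mathcal N$ centers, clipped to $[-B/2,B/2]$ if necessary. By a union bound, with probability at least $1-\delta$, every center has $W\le2\iota^2/N$.

It remains to pass from the centers to $\mathcal R$. For $a,b\in[-B,B]$, the map $b\mapsto\sigma(-b)(b-a)$ is $(1+B/2)$-Lipschitz, because $0<\sigma'\le1/4$. The map $b\mapsto(b-a)^2/K$ is $(B/2)$-Lipschitz, because $K\ge8$. Replacing $R\in\mathcal R$ by its nearest center moves every margin by at most $2\varepsilon$. It therefore moves $W$ by at most $2(1+B)\varepsilon\le1/(3N)$. $\qquad\blacksquare$

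### A.6 Remarks on the Assumptions

These remarks are not needed for the proof.

**Only Stationarity Is Used.** Convexity and minimality enter only through (6). The theorem therefore holds for local minimizers, and for classes that are merely star-shaped about $R^\star$. If the derivative in (6) is only known to be at least $-\tau$, the bound (5) increases by $\tau/\eta$.

**Relabeling Fits the Preference Model.** Suppose that the original pairs are i.i.d. and that $p_{\mathcal G}$ has a density bounded above and away from zero. Under $\mu$, a fair coin selects the winner, and the goal is then drawn from $p_{\mathcal G}(\cdot\mid x,\text{winner})$. By Bayes' rule, given $(x,y_1,y_0,g)$, the response $y_1$ wins with probability
$$\sigma\big(\log p_{\mathcal G}(g\mid x,y_1)-\log p_{\mathcal G}(g\mid x,y_0)\big).$$
So Assumption A.4 holds with $R^\star=\log p_{\mathcal G}$, up to an additive function of $(x,g)$. Noiseless goal labels do not in general follow a bounded Bradley–Terry model, and neither our proof nor the original one covers them.

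**Either Sample Count May Be Used.** Zhang et al. (2025) describe $N$ both as the size of the augmented dataset and as the number of original pairs. Theorem A.5 also holds with $N_0$ in place of $N$ in $\varepsilon$, $\eta$, $\beta$ and the bounds. Indeed, the proof of Lemma A.7 then gives $W\le(\iota^2+1/3)/N_0$.

**The Confidence Level Needs a Restriction When $\mathcal N=1$.** Take one prompt, two responses, a uniform $\pi_{\rm ref}$ and $B=2$. The data are $N=2$ independent Bradley–Terry comparisons at a goal $g_0\ne g^\star$. Let $(u,v)$ denote the reward with values $\pm u/2$ at $g_0$ and $\pm v/2$ at $g^\star$, interpolated linearly in between. Let $\mathcal R$ be the triangle with vertices $R^\star=(1,\varepsilon)$ and $(1\pm\varepsilon,-\varepsilon)$, so that $\mathcal N=1$.

The loss $\mathcal L$ depends only on $u$. Its derivative is $\sigma(u)-k/2$, where $k\in\{0,1,2\}$ counts the wins of the first response, and this never vanishes on $\mathcal R$. So $\mathcal L$ is minimized only at a vertex with $v=-\varepsilon$.

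As $\delta\to1$, the weight $\eta$ in (a) tends to zero and, by compactness, $\widehat R$ tends to that vertex. Hence, for every dataset, $J(\widehat\pi)\to-c$, where $c=\frac\varepsilon2\tanh\frac{\varepsilon}{2\beta}>0$. Let $\pi^\star$ be a KL-regularized optimum, regularized strongly enough that $\beta\,\mathrm{KL}(\pi^\star\|\pi_{\rm ref})<c$. Set $\pi_{\rm sft}=\pi^\star$, so that $C=0$. Since $J(\pi^\star)\ge0$, the inequality in (a) fails with probability one once $\delta$ is close enough to $1$.
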